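# Probabilistic Inference with Gaussian Weights on Bounded Domains: Unique Closed Forms and Exact Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact weighted model integration (WMI) has been developed mainly for polynomial and exponentiated linear weights. Gaussian weights are usually handled numerically, which cannot establish that a probability equals a threshold or that two events are independent. We give an exact theory for WMI models with rational data, bounded domains, and weights of the form polynomial times exponential of a quadratic. First, we prove that every such integral has a unique closed form: a rational combination of explicit constants that are linearly independent over the algebraic numbers. It follows that two bounded rational polyhedral regions have the same standard Gaussian probability exactly when they differ by signed cutting and pasting with orthogonal maps. Second, we make this effective. For inputs of size $L$ with $n$ variables, equality is decidable in time $L^{O(n^2)}$, and also in randomized polynomial time with one #P query. Threshold queries are decidable in time $2^{L^{O(n^2)}}$.

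## 1 Introduction

Picture a controller that has to be certified before deployment. Its sensors have correlated Gaussian noise and a bounded operating range, and its logic branches on linear tests of the readings. A certifier may ask whether the probability of an alarm is at most a given threshold, whether a redesign leaves that probability unchanged, or whether two failures are independent. Each question compares integrals of Gaussian functions over regions described by logical and arithmetic constraints.

Weighted Model Integration (WMI) [3] expresses these integrals directly. Zeng et al. [1, 2] study when they can be computed exactly. Their analysis assumes a weight family that is closed under products and symbolic integration, and their examples are built from polynomials and exponentiated linear functions. Gaussians are not closed in this way: one integration gives the error function, a second gives Owen's function [11], and so on.

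One can add new symbols for these functions. This does not yet give exact inference, because different expressions may denote the same number. Numerical evaluation does not help either, since refining two equal numbers never terminates. What is needed is a description of *all* identities between Gaussian integrals.

We provide this description for bounded models with rational data whose weights are polynomials times exponentials of quadratics. The dimension and the dependency structure are arbitrary. On the theoretical side, we exhibit a basis for the values of these models, so that two values agree exactly when their coefficients agree. On the algorithmic side, we compute the coefficients and bound how close two distinct values can be. This decides all three of the certifier's questions.

Section 2 fixes the setting. Section 3 states the structural results and Section 4 the algorithms. Section 5 discusses earlier work, including the classical methods that we use. Complete proofs are in Appendix A.

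## 2 Background

**Notation.** Uppercase letters denote variables and lowercase letters their values. We write $\mathbf 1_P$ for the indicator of a set $P$. For a polyhedron $F$, we write $\operatorname{aff}F$ for its affine hull and $\operatorname{rec}F$ for its recession cone.

**Satisfiability Modulo Theories.** An *SMT formula* is a Boolean combination of linear inequalities with rational coefficients. A Boolean variable can be replaced by the sign of a real variable in $[-1,1]$ [4]. We therefore take all variables to be real, and count the Boolean ones among them. The *primal graph* of a formula in conjunctive normal form joins variables that share a clause.

**Weighted Model Integration.** We use per-literal weights, as in [1].

**Definition 2.1.** *(Gaussian WMI model)* A Gaussian WMI model $(\Delta,\mathcal W)$ consists of an SMT formula $\Delta$, which includes rational lower and upper bounds on every variable, and a weight
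$$w_\ell(x)=p_\ell(x)\,e^{-q_\ell(x)}$$
for each literal $\ell$. Here $p_\ell$ and $q_\ell$ are rational polynomials and $\deg q_\ell\le2$. The *value* of the model is
$$\mathsf{WMI}(\Delta,\mathcal W)=\int_{x\models\Delta}\ \prod_{\ell:\,x\models\ell}w_\ell(x)\,dx .$$

Coefficients are encoded in binary and degrees in unary. The $q_\ell$ may be degenerate or indefinite, so polynomial and exponentiated linear weights are included. For nonnegative weights and a nonzero value, a query $\Phi$ has probability
$$\Pr\nolimits_\Delta(\Phi)=\mathsf{WMI}(\Delta\wedge\Phi,\mathcal W)/\mathsf{WMI}(\Delta,\mathcal W).$$

**Definition 2.2.** *(Comparison)* A comparison is a rational linear combination $Z$ of values of Gaussian WMI models. We write $L$ for its encoding length and $n\ge1$ for the largest number of variables in one of its models.

The test $\Pr_\Delta(\Phi)\ge\tau$, for rational $\tau$, asks for the sign of a comparison. A product of two values is the value of a model on two disjoint sets of variables. Hence equality of probabilities, independence and conditional independence of events all ask whether a comparison is zero.

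## 3 On the values of Gaussian WMI

Our closed forms are built from integrals in one variable.

**Definition 3.1.** *(Basic constants)* The *letters* are the functions
$$g_a(t)=e^{-at^2},\qquad h_a(t)=\frac{e^{-at^2}-1}{t}\qquad(a\in\mathbb Q\setminus\{0\}),\qquad \iota(t)=\frac1t .$$
We call $a$ the *parameter* of $g_a$ and $h_a$, and give $\iota$ the parameter $0$. A word of letters is *admissible* if it does not end in $\iota$. For admissible words, define
$$I_\emptyset(t)=1,\qquad I_{\varphi\sigma}(t)=\int_0^t\varphi(s)\,I_\sigma(s)\,ds ,$$
where $\varphi$ is the first letter. The *basic constants* are $\xi(b,\sigma)=e^{-b}I_\sigma(1)$, for $b\in\mathbb Q$ and admissible $\sigma$.

**Theorem 3.2.** *(Existence) The value of a Gaussian WMI model with $n$ variables is a finite rational linear combination of basic constants whose words have length at most $n$.*

*Sketch of proof.* We multiply the exponent by $t^2$. The divergence theorem then expresses an integral over a simplex through integrals over its facets, using at most one integration in $t$. See Appendix A.2. □

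**Theorem 3.3.** *(Uniqueness) The basic constants are linearly independent over the algebraic numbers.*

*Sketch of proof.* The functions $e^{-bt^2}I_\sigma(t)$ are independent over the rational functions. Siegel's method transfers this independence to $t=1$. See Appendix A.3. □

We call the resulting expression the *closed form* of the value.

**Example 3.4.** Let $\Delta$ be the unit square with weight $e^{-x^2-y^2}$, and let $\Phi=(X+Y\le1)$. Cutting both regions along $x=y$ gives
$$\Pr\nolimits_\Delta(\Phi)=\frac{\xi(0,\,g_{1/2}\,g_{1/2})}{2\,\xi(0,\,g_1g_1)}\approx0.656 .$$
Indefinite exponents bring in further letters. With weight $e^{-xy}$, the unit square has value $-2\,\xi(0,h_1)$.

Uniqueness restricts the numbers that inference can return. It also shows that each dimension needs new constants.

**Corollary 3.5.** *(i) In a Gaussian WMI model, the probability of every query is rational or transcendental.*

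*(ii) For $n\ge2$, the integral of $\exp(-\sum_i i\,x_i^2)$ over $1\ge x_1\ge\dots\ge x_n\ge0$ is transcendental over the field generated by the values of all Gaussian WMI models with fewer than $n$ variables.*

For a single Gaussian, the identities have a geometric description. Cutting a region and moving the pieces by orthogonal maps preserves its standard Gaussian probability. For bounded rational regions, this explains every coincidence.

**Theorem 3.6.** *Let $P,P'\subset\mathbb R^n$ be bounded sets defined by SMT formulas. They have the same standard Gaussian probability if and only if there are rational simplices $T_1,\dots,T_m$ and rational orthogonal matrices $O_1,\dots,O_m$ with*
$$\mathbf 1_P-\mathbf 1_{P'}=\sum_{j=1}^m\big(\mathbf 1_{T_j}-\mathbf 1_{O_jT_j}\big)\quad\text{almost everywhere.}$$

*Sketch of proof.* Both regions are signed sums of simplices spanned by a path of orthogonal edges from the origin. The shape of such a simplex is recorded by a word, and Theorem 3.3 forces the shapes to cancel. See Appendix A.6. □

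The corresponding statement for volume and rigid motions is Hilbert's third problem, and it fails in dimension three [24].

Finally, closed forms can be long even on trees of diameter two. This already happens for exponentiated linear weights, which [1] lists among the families satisfying its tractable weight conditions.

**Proposition 3.7.** *For star-shaped primal graphs with $m$ leaves and exponentiated linear weights, the closed form can have at least $2^m-1$ terms. Computing a specified coefficient is #P-hard.*

*Proof.* Take positive integers $s_1,\dots,s_m$. Impose $0\le X\le1$ and $-1\le Y_i-X\le1$, and give the literal $Y_i\ge X$ the weight $e^{s_ix}$. With $s(S)=\sum_{i\in S}s_i$, the value is
$$\int_0^1\prod_i(1+e^{s_ix})\,dx=1+\sum_{S\ne\emptyset}\frac{e^{s(S)}-1}{s(S)} .$$
For $k>0$, the coefficient of $e^k$ is $1/k$ times the number of subsets with sum $k$. That number is #P-hard to compute. The choice $s_i=2^{i-1}$ makes all subset sums distinct. □

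## 4 Exact comparison: reduce, collect and then evaluate

Our procedure has three phases. It reduces a comparison to basic constants, collects equal terms, and evaluates what remains to a precision fixed in advance.

### 4.1 Reduction to faces

After triangulation, we work in barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_n)$. For nonempty $S\subseteq\{0,\dots,n\}$, let $T_S$ be the simplex of probability vectors supported on $S$. It carries Lebesgue measure in any $|S|-1$ of the coordinates in $S$, and a vertex carries unit mass. Fix a rational polynomial $q$ of degree at most two, and put
$$J_S[p](t)=\int_{T_S}p\,e^{-t^2q}.$$

**Lemma 4.1.** *If $|S|\ge2$, one of the following cases applies.*

*(i) There is a rational vector $v$ parallel to $T_S$ with $\partial_vq=1$ on $\operatorname{aff}T_S$. Then, for every polynomial $p$,*
$$J_S[p]=\sum_{j\ge0}t^{-2j-2}\sum_{i\in S}v_i\,J_{S\setminus i}[\partial_v^jp]. \tag{1}$$

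*(ii) The restriction of $q$ to $\operatorname{aff}T_S$ has a rational critical point $c$. Let $b=q(c)$. If $p$ is homogeneous of degree $d$ in $\lambda-c$, and $r=|S|-1+d$, then*
$$J_S[p](t)=t^{-r}e^{-bt^2}\int_0^t s^{r-1}e^{bs^2}\sum_{i\in S}c_i\,J_{S\setminus i}[p](s)\,ds. \tag{2}$$

Applying these rules down to the vertices has the following cost.

**Proposition 4.2.** *The closed form of a comparison $Z$ is computable in time $L^{O(n^2)}$. Moreover,*
$$Z=\sum_{y\in\{0,1\}^m}c_y\,\xi(b_y,\sigma_y),\qquad m=L^{O(1)},$$
*where $c_y\in\mathbb Q$, $b_y$ and $\sigma_y$ are computable in polynomial time from the input and $y$.*

### 4.2 Separation from zero

Call a finite set of pairs $(b,\sigma)$ *closed* if it has two properties. It contains $(0,\emptyset)$ and $(1,\emptyset)$. With each pair $(b,\varphi\sigma)$, it also contains $(b,\sigma)$ and $(b+a,\sigma)$, where $a$ is the parameter of $\varphi$. Any $m$ pairs with words of length at most $n$ lie in a closed set of size at most $2^{n+1}m+2$.

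**Theorem 4.3.** *There is an absolute constant $\kappa$ with the following property. Let $\{(b_j,\sigma_j)\}_{j=1}^N$ be a closed set of $N$ pairs. Let $B$ be a positive integer such that every $b_j$ and every letter parameter lies in $B^{-1}\mathbb Z\cap[-B,B]$. Let $c\in\mathbb Z^N$ be nonzero, with $|c_j|\le H$. Then*
$$\Big|\sum_jc_j\,\xi(b_j,\sigma_j)\Big|\ge D^{-2ND}$$
*for every multiple $D$ of $4N$ with $D\ge(64^NB)^{\kappa N^4}+\log_2H$.*

The proof is in Appendix A.3. The dependence on the pairs must be explicit because they are part of the input.

### 4.3 Deciding a comparison

**Algorithm 1** Compare($Z$)

1. Triangulate each model along its atoms.
2. Apply (1) and (2) down to the vertices, and set $t=1$.
3. Collect the coefficient of each basic constant. If all vanish, return $0$.
4. Evaluate the closed form to within a third of the lower bound given by Theorem 4.3, and return the sign.

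**Theorem 4.4.** *For a comparison $Z$ of Gaussian WMI models:*

*(i) whether $Z=0$ is decidable in time $L^{O(n^2)}$;*

*(ii) whether $Z=0$ is decidable with bounded error in randomized time $L^{O(1)}$, using one query to a #P oracle;*

*(iii) the sign of $Z$ is computable in time $2^{L^{O(n^2)}}$.*

*Sketch of proof.* Parts (i) and (iii) analyze Algorithm 1. For (ii), we hash the second representation in Proposition 4.2 into a finite field. See Appendix A.4. □

Equality is thus decidable in polynomial time for any fixed number of variables. For unbounded $n$ it is coNP-hard, by the subset sum construction of [1, Theorem 3.3]. Part (ii) shows that, with randomization, it costs no more than one discrete model count.

### 4.4 Normalizing constants and unbounded regions

A common normalizing constant cancels in $\Pr_\Delta(\Phi)$. An unconditioned Gaussian probability, however, involves $\pi$, and an unbounded region also involves solid angles. A fixed finite number of such constants can be accommodated.

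**Theorem 4.5.** *Consider computing the sign of $\Pr(\Phi)-\tau$, given an SMT formula $\Phi$, a rational $\tau$, and a Gaussian distribution with rational mean and rational positive definite covariance. An algorithm exists in each of these cases:*

*(i) $\Phi$ defines a bounded set;*

*(ii) the dimension, the covariance, and a finite set containing the linear parts of all atoms are fixed in advance.*

Unlike Theorem 4.4, this result is nonconstructive. Its algorithms contain a finite list of algebraic relations, which we prove to exist but do not determine. See Appendix A.6.

## 5 Related Work

Exact integration over polytopes is well understood for polynomials [5] and for exponentials of linear forms [6]. These weights underlie the exact WMI algorithms of [1, 2, 4]. Gaussian weights have been handled by symbolic manipulation and by sampling [8]. A similar gap appears in program verification. Differential privacy is decidable for a class of programs with Laplace noise [9], while the Gaussian procedure of [10] leaves a finite set of thresholds undecided for each instance. That work allows unbounded regions with input-dependent directions, so our results do not subsume it.

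Our reductions have classical sources. Rule (1) is the Stokes argument used for exponential integrals [6], and rule (2) follows Lasserre's treatment of homogeneous functions [7]. Signed dissections into orthoschemes appear in geometry [23] and in the numerical evaluation of normal probabilities [11, 12]. Koyama [13] derives differential equations for normal probabilities of polyhedra. These works do not determine the relations between the resulting numbers.

Our proof of functional independence follows the standard argument for iterated integrals [14, 15]. The passage to values is the Siegel–Shidlovskii method for E-functions [16, 17], and words of length at most one belong to its classical applications. Given Claim A.2 and the estimates in Claim A.4, Theorem 3.3 also follows from Beukers's theorem [18]. We carry out Siegel's method directly to obtain a bound that is uniform in the input. Our zero estimate is a simple instance of the type studied in [19].

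The closest algorithmic results are those of Adamczewski and Rivoal [20] and Fischler and Rivoal [21]. They find algebraic values of, and relations between, E-functions given by differential equations. They offer another route to bare decidability once WMI values are presented in that form. Our contributions are the explicit basis for all Gaussian WMI values, the geometric characterization of equality, and the complexity bounds. For this class of exponential periods, they solve the equality problem raised by Kontsevich and Zagier [22].

## 6 Conclusions

On bounded domains with rational data, WMI with Gaussian weights admits exact inference. Every value has a unique closed form, and every comparison is decidable within an explicit time bound.

Two questions remain. We do not know whether signs can be computed in polynomial time in fixed dimension. We also do not decide comparisons over arbitrary unbounded regions, a problem that includes comparing the solid angles of rational cones.

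## References

[1] Z. Zeng, P. Morettin, F. Yan, A. Vergari, G. Van den Broeck. Probabilistic inference with algebraic constraints: Theoretical limits and practical approximations. NeurIPS, 2020.

[2] Z. Zeng, P. Morettin, F. Yan, A. Vergari, G. Van den Broeck. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. ICML, 2020.

[3] V. Belle, A. Passerini, G. Van den Broeck. Probabilistic inference in hybrid domains by weighted model integration. IJCAI, 2015.

[4] Z. Zeng, G. Van den Broeck. Efficient search-based weighted model integration. UAI, 2019.

[5] V. Baldoni, N. Berline, J. De Loera, M. Köppe, M. Vergne. How to integrate a polynomial over a simplex. Math. Comp., 2011.

[6] A. Barvinok. Computing the volume, counting integral points, and exponential sums. Discrete Comput. Geom., 1993.

[7] J. B. Lasserre. Integration on a convex polytope. Proc. AMS, 1998.

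[8] P. Zuidberg Dos Martires, A. Dries, L. De Raedt. Exact and approximate weighted model integration with probability density functions using knowledge compilation. AAAI, 2019.

[9] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS, 2020.

[10] B. Bhusal, R. Chadha, A. P. Sistla, M. Viswanathan. Approximate algorithms for verifying differential privacy with Gaussian distributions. arXiv:2509.08804, 2025.

[11] D. B. Owen. Tables for computing bivariate normal probabilities. Ann. Math. Statist., 1956.

[12] T. Miwa, A. J. Hayter, S. Kuriki. The evaluation of general non-centred orthant probabilities. J. R. Stat. Soc. B, 2003.

[13] T. Koyama. Holonomic modules associated with multivariate normal probabilities of polyhedra. Funkcial. Ekvac., 2016.

[14] K.-T. Chen. Iterated path integrals. Bull. AMS, 1977.

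[15] M. Deneufchâtel, G. Duchamp, V. Hoang Ngoc Minh, A. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. CAI, 2011.

[16] C. L. Siegel. *Transcendental Numbers*. Princeton, 1949.

[17] A. B. Shidlovskii. *Transcendental Numbers*. De Gruyter, 1989.

[18] F. Beukers. A refined version of the Siegel–Shidlovskii theorem. Ann. of Math., 2006.

[19] D. Bertrand, F. Beukers. Équations différentielles linéaires et majorations de multiplicités. Ann. Sci. ENS, 1985.

[20] B. Adamczewski, T. Rivoal. Exceptional values of E-functions at algebraic points. Bull. LMS, 2018.

[21] S. Fischler, T. Rivoal. Effective algebraic independence of values of E-functions. Math. Z., 2023.

[22] M. Kontsevich, D. Zagier. Periods. In *Mathematics Unlimited: 2001 and Beyond*. Springer, 2001.

[23] H. Hadwiger. *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie*. Springer, 1957.

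[24] M. Dehn. Über den Rauminhalt. Math. Ann., 1901.

[25] D. Radford. A natural ring basis for the shuffle algebra and an application to group schemes. J. Algebra, 1979.

## A Proofs

### A.1 Iterated integrals

Let $\mathcal R$ be the rational span of the functions $t^je^{-bt^2}$, for $j\in\mathbb Z$ and $b\in\mathbb Q$. These functions are linearly independent, since they have different growth rates as $t\to\infty$. The ring $\mathcal R$ is closed under differentiation and contains all letters. Let $\mathcal I$ be the $\mathcal R$-span of the $I_\sigma$.

By induction, each $I_\sigma$ is entire, has rational Taylor coefficients, and vanishes at $0$ if $\sigma\neq\emptyset$. The product rule gives the *shuffle formula*: $I_\sigma I_{\sigma'}$ is the sum of $I_{\sigma''}$ over all interleavings $\sigma''$ of the two words, with multiplicity. These interleavings are admissible.

**Claim A.1.** *The letters form a rational basis of $\mathcal R$ modulo the derivatives of elements of $\mathcal R$.*

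*Proof.* We treat each $b$ separately. For $b=0$, the quotient has basis $1/t$. For $b\ne0$, we have
$$(t^je^{-bt^2})'=(jt^{j-1}-2bt^{j+1})e^{-bt^2}. \tag{3}$$
This lowers every positive power of $t$ and raises every power below $-1$. So $e^{-bt^2}$ and $e^{-bt^2}/t$ span the quotient.

Suppose $r'-2btr=\alpha+\beta/t$ for a nonzero Laurent polynomial $r$. Comparing highest powers shows that $r$ has only negative powers. The left side then contains a power below $-1$, a contradiction. So the two functions are independent in the quotient. Subtracting $1/t$ from each $e^{-bt^2}/t$ gives the stated basis. □

**Claim A.2.** *The $I_\sigma$ are linearly independent over $\mathcal R$.*

*Proof.* We first show that a nonzero ideal of $\mathcal R$ that is closed under differentiation contains $1$. After multiplication by a power of $t$, it contains a nonzero element $\sum_br_b(t)e^{-bt^2}$ with polynomial $r_b$. Multiplying by $e^{b_0t^2}$ and differentiating repeatedly removes the component $b_0$ and leaves the others nonzero. We thus reach a single component, then a polynomial, then a nonzero constant.

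Now suppose there is a nontrivial relation $\sum r_\sigma I_\sigma=0$. Choose one whose maximal word length $k$ is least and, subject to this, with the fewest words of length $k$. Fix one such word $\sigma_0$.

Consider all relations that use only these words of length $k$ and shorter words. Their coefficients at $\sigma_0$ form a nonzero ideal that is closed under differentiation. So we may assume $r_{\sigma_0}=1$. This rules out $k=0$.

The derivative of this relation has fewer words of length $k$, so it is trivial. Hence $r_\sigma\in\mathbb Q$ whenever $|\sigma|=k$. Write $\sigma_0=\varphi_0\sigma_1$. The coefficient of $I_{\sigma_1}$ in the derivative is
$$r_{\sigma_1}'+\sum_\varphi r_{\varphi\sigma_1}\varphi=0 .$$
Since $r_{\varphi_0\sigma_1}=1$, this contradicts Claim A.1. □

**Claim A.3.** *There is a linear map $\mathrm{Int}:\mathcal I\to\mathcal I$ that increases word length by at most one and satisfies $\mathrm{Int}f=\int_0^tf$ whenever $f$ is entire.*

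*Proof.* For $r\in\mathcal R$, write $r=\rho'+\sum c_\varphi\varphi$ by Claim A.1. Integration by parts gives
$$\int rI_\sigma=\rho I_\sigma+\sum_\varphi c_\varphi I_{\varphi\sigma}-\int\rho I_\sigma', \tag{4}$$
where we read $I_\iota$ as $\log t$. The last integrand is zero or involves a shorter word. By recursion, each $f\in\mathcal I$ receives an antiderivative $F+c\log t$, linear in $f$, with $F\in\mathcal I$ and $c\in\mathbb Q$.

Define $\mathrm{Int}f$ as $F$ minus its constant Laurent coefficient at $0$, which is rational. The residue of $f$ at $0$ is $c$. If $f$ is entire, then $c=0$ and $F-\int_0^tf$ is constant. The claim follows. □

### A.2 Lemma 4.1 and Theorem 3.2

*Proof of Lemma 4.1.* In rational coordinates on $\operatorname{aff}T_S$, write $q=x^\top Qx+l^\top x+\text{const}$ with $Q$ symmetric. Either $2Qx=-l$ has a rational solution, or some rational $v\in\ker Q$ has $l^\top v=1$. These are the two cases.

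For a smooth vector field $V$ parallel to $T_S$, the divergence theorem reads
$$\int_{T_S}\operatorname{div}V=-\sum_{i\in S}\int_{T_{S\setminus i}}V_i .$$

In case (i), take $V=v\,p\,e^{-t^2q}$. This gives
$$t^2J_S[p]=J_S[\partial_vp]+\sum_iv_iJ_{S\setminus i}[p].$$
Iterating proves (1).

In case (ii), take $V=(\lambda-c)\,p\,e^{-t^2(q-b)}$. On $\operatorname{aff}T_S$, the field $\lambda-c$ has divergence $|S|-1$. Differentiation along it multiplies $p$ by $d$ and $q-b$ by $2$. With $f=e^{bt^2}J_S[p]$, we obtain
$$rf+tf'=e^{bt^2}\sum_ic_iJ_{S\setminus i}[p].$$
Multiply by $t^{r-1}$ and integrate from $0$. Since $r\geq1$, this proves (2). □

*Proof of Theorem 3.2.* The hyperplanes of the atoms divide the bounding box into polytopes. On the interior of each, every literal has a fixed truth value. Triangulate these polytopes rationally and pass to barycentric coordinates. The value becomes a rational combination of numbers $J_{\{0,\dots,n\}}[p](1)$, with rational $p$ and $q$.

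We show by induction that $J_S[p]\in\mathcal I$, with words of length at most $|S|-1$. At a vertex, $J_S[p]$ is a rational multiple of some $e^{-bt^2}$. Otherwise apply Lemma 4.1, splitting $p$ into homogeneous parts in case (ii). The integrand in (2) is entire, so Claim A.3 applies. Setting $t=1$ finishes the proof. □

### A.3 Theorems 4.3 and 3.3

We use the notation of Theorem 4.3, with $(b_1,\sigma_1)=(0,\emptyset)$. Closedness gives $N\ge2$ and $|\sigma_j|<N$. Set
$$C=64^NB,\qquad s=\frac{D}{4N},\qquad T=ND-s .$$
For large $\kappa$, we have $N^2+N\le s$ and $T\ge D\ge4eC$. All implied constants below are absolute.

Let $\gamma(\sigma)$ count the letters of type $g_a$ in $\sigma$. By induction, $I_\sigma(t)$ is $t^{\gamma(\sigma)}$ times an entire function of $t^2$. We can therefore define entire functions $F_{b,\sigma}(z)$ by
$$F_{b,\sigma}(t^2)=t^{-\gamma(\sigma)}e^{-bt^2}I_\sigma(t).$$
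They satisfy $F_{b,\sigma}(1)=\xi(b,\sigma)$, and they are independent over $\mathbb Q[z]$ by Claim A.2.

With $\vartheta=z\,d/dz$, we have $\vartheta F_{b,\emptyset}=-bzF_{b,\emptyset}$ and
$$\big(2\vartheta+\gamma(\varphi\sigma)+2bz\big)F_{b,\varphi\sigma}=\begin{cases}F_{b+a,\sigma}&\varphi=g_a,\\ F_{b+a,\sigma}-F_{b,\sigma}&\varphi=h_a,\\ F_{b,\sigma}&\varphi=\iota.\end{cases} \tag{5}$$
Let $F$ be the column of the functions $F_j=F_{b_j,\sigma_j}$. Then $\vartheta F=A(z)F$, where $2BA$ has integer polynomial entries of degree at most one. Ordered by word length, $A(0)$ is triangular, with eigenvalues $-\gamma(\sigma_j)/2\le0$.

Write $[f]_\nu=f^{(\nu)}(0)$.

**Claim A.4.** *We have $|[F_j]_\nu|\le C^\nu$ for all $\nu$. The numbers $[F_j]_\nu$ with $\nu\le T$ have a common denominator at most $C^T$.*

*Proof.* Multiplication by $e^{-az}$ acts by binomial convolution:
$$[e^{-az}f]_\nu=\sum_\mu\binom\nu\mu(-a)^\mu[f]_{\nu-\mu}.$$
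By (5), we obtain $F_{0,\varphi\sigma}$ from $F_{0,\sigma}$ in two steps. First multiply by $e^{-az}$, $e^{-az}-1$ or $1$. Then divide the $\nu$-th coefficient by $2\nu+\gamma(\varphi\sigma)$. If this integer is zero, the new coefficient is $I_{\varphi\sigma}(0)=0$. Finally, $F_{b,\sigma}=e^{-bz}F_{0,\sigma}$.

Induction gives $|[F_{b,\sigma}]_\nu|\le((|\sigma|+1)B)^\nu\le C^\nu$. It also gives $B^\nu\Lambda^{|\sigma|}[F_{b,\sigma}]_\nu\in\mathbb Z$ for $\nu\le T$, where $\Lambda=\operatorname{lcm}(1,\dots,3T)$. Chebyshev's bound $\Lambda\le4^{3T}$ yields $B^T\Lambda^N\le C^T$. □

**An auxiliary function.** We seek integers $p_{j\mu}$, for $1\le j\le N$ and $0\le\mu<D$, such that
$$R_0(z)=\sum_j\Big(\sum_{\mu<D}p_{j\mu}\frac{D!}{\mu!}z^\mu\Big)F_j(z)=D!\sum_\nu r_\nu\frac{z^\nu}{\nu!}$$
vanishes to order at least $T$ at $0$. Here $r_\nu=\sum_{j,\mu}\binom\nu\mu p_{j\mu}[F_j]_{\nu-\mu}$. By Claim A.4, we have $T$ linear equations with integer coefficients of size at most $C^{3T}$.

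Siegel's lemma states that $T$ homogeneous equations in $M>T$ unknowns, with integer coefficients bounded by $K\ge1$, have a nonzero integer solution bounded by $(MK)^{T/(M-T)}$. Since $T/s\le4N^2$, we get a nonzero solution with
$$|p_{j\mu}|\le C^{16N^3D}.$$

Write $R_0=P_0F$, where $P_0$ is a nonzero row of integer polynomials. For a row $P$, let $\nabla P=\vartheta P+PA$. Put
$$P_k=(2B\nabla)^kP_0,\qquad R_k=P_kF=(2B\vartheta)^kR_0 .$$
Each $P_k$ has integer polynomial entries of degree less than $D+k$. Each $R_k$ vanishes to order at least $T$ at $0$.

**Claim A.5.** *The vectors $P_k(1)$ with $k\le2s$ span $\mathbb Q^N$.*

*Proof.* Let $\rho$ be least such that $P_\rho$ lies in the $\mathbb Q(z)$-span $V$ of $P_0,\dots,P_{\rho-1}$. Then $V$ has dimension $\rho$ and is stable under $\nabla$.

The module $V\cap\mathbb Q[z]^N$ is a direct summand of $\mathbb Q[z]^N$, because the quotient is torsion-free. Let the rows of $U$ be a basis of it. Then $U(0)$ has rank $\rho$, and $\nabla U=\tilde AU$ for a polynomial matrix $\tilde A$. Setting $z=0$ gives $U(0)A(0)=\tilde A(0)U(0)$. Hence every eigenvalue of $\tilde A(0)$ is an eigenvalue of $A(0)$.

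The column $y=UF$ is nonzero by independence, and $\vartheta y=\tilde Ay$. Comparing lowest terms shows that its order of vanishing at $0$ is an eigenvalue of $\tilde A(0)$. No eigenvalue is positive, so $y(0)\ne0$.

Write the matrix with rows $P_0,\dots,P_{\rho-1}$ as $GU$, where $G$ is polynomial and $\det G\ne0$. Then $Gy=(R_k)_{k<\rho}$. Multiplying by the adjugate of $G$ and using $y(0)\ne0$ shows that $z^T$ divides $\det G$.

On the other hand, $\det G$ divides a nonzero maximal minor of $GU$, whose degree is at most $\rho D+N^2$. So $ND-s\le\rho D+N^2$. Since $s+N^2<D$, this forces $\rho=N$.

Thus $W=\det(P_0,\dots,P_{N-1})$ is nonzero, is divisible by $z^T$, and has degree at most $ND+N^2$. Its order $m$ at $z=1$ is therefore at most $s+N^2$, and $(\vartheta^mW)(1)\ne0$.

For any rows $Q_1,\dots,Q_N$,
$$\vartheta\det(Q_1,\dots,Q_N)=\sum_i\det(Q_1,\dots,\nabla Q_i,\dots,Q_N)-\operatorname{tr}(A)\det(Q_1,\dots,Q_N).$$
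Hence $\vartheta^mW$ is a $\mathbb Q[z]$-combination of determinants whose rows are among the $P_k$ with $k\le N-1+m\le2s$. One of these determinants is nonzero at $z=1$. □

**Claim A.6.** *For $k\le2s$, the entries of $P_k(1)$ are at most $X$ in absolute value, and $|R_k(1)|\le Y$, where*
$$X=C^{O(N^3D)}D^{D+2s},\qquad Y=C^{O(N^3D)}D^{-(N-1)D+3s}.$$

*Proof.* The absolute values of the coefficients of $P_0$ sum to at most $C^{O(N^3D)}D^D$. Each application of $2B\nabla$ multiplies this sum by at most $6BD$. Indeed, degrees stay below $2D$, and the absolute coefficients in a row of $A$ sum to at most $N/2+B+1\le D$. This gives $X$.

Next, $|r_\nu|\le NC^{16N^3D}(2C)^\nu$ and $\nu^k\le k!\,e^\nu\le D^{2s}e^\nu$. Therefore
$$|R_k(1)|\le D!\,(2B)^k\sum_{\nu\ge T}\frac{|r_\nu|\,\nu^k}{\nu!}\le C^{O(N^3D)}D^{D+2s}\sum_{\nu\ge T}\frac{(2eC)^\nu}{\nu!}.$$
Since $T\ge D\ge4eC$, the last sum is at most $2(2eC)^T/T!\le2(2e^2C)^TD^{-T}$. This gives $Y$. □

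*Proof of Theorem 4.3.* Let $Z=\sum_jc_jF_j(1)$. By Claim A.5, we can complete the row $c$ to a nonsingular integer matrix using $N-1$ rows $P_k(1)$ with $k\le 2s$.

Because $F_1=1$, replacing the first column by the product of this matrix with $F(1)$ preserves the determinant. The new column consists of $Z$ and the corresponding $R_k(1)$. Expanding the determinant gives
$$1\le N!\,\big(|Z|X^{N-1}+HYX^{N-2}\big).$$
Since $H\le2^D$ and $(2N-1)s\le D/2$,
$$N!\,HYX^{N-2}\le C^{O(N^4D)}D^{-D+(2N-1)s}\le C^{O(N^4D)}D^{-D/2}.$$
For large $\kappa$, this is at most $1/2$, and both $X$ and $2\cdot N!$ are at most $D^{2D}$. Hence $|Z|\ge D^{-2ND}$. □

*Proof of Theorem 3.3.* Every finite set of pairs lies in a closed set, so Theorem 4.3 gives independence over $\mathbb Q$. Let $\mathcal E$ be the rational span of the functions $e^{-bt^2}I_\sigma(t)$. It is a ring by the shuffle formula, and no nonzero element of it vanishes at $t=1$.

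Suppose that $f=\sum_j c_je^{-b_jt^2}I_{\sigma_j}(t)$ vanishes at $1$, where the $c_j$ lie in a Galois number field and are not all zero. Multiply the functions obtained by applying each automorphism of that field to the $c_j$. The product lies in $\mathcal E$ and vanishes at $1$.

Each factor is a nonzero entire function, because rationally independent power series with rational coefficients remain independent over $\mathbb C$. So the product is nonzero, a contradiction. □

### A.4 Proposition 4.2 and Theorem 4.4

*Proof of Proposition 4.2.* We view the proof of Theorem 3.2 as a branching computation that selects one summand at each expansion.

*Triangulation.* A face of the hyperplane arrangement inside the box is specified by a sign vector. Linear programming tests whether it is nonempty, finds its dimension, and deterministically selects a rational point in its relative interior. The points along the complete flags of faces span the simplices of a triangulation. There are $L^{O(n)}$ faces, which can be listed by inserting hyperplanes one at a time. Hence there are $L^{O(n^2)}$ flags, each with a polynomial-length description that can be checked in polynomial time.

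*Expansion.* On each simplex, we expand the product of the $p_\ell$ into monomials in $\lambda$, of degree at most $L$. Collecting like terms, this takes time $L^{O(n)}$. Alternatively, a branch can select one monomial from each $p_\ell$ and one $\lambda_i$ for each occurrence of a variable. This uses polynomially many choices.

*Recursion.* There are at most $n$ levels. Rule (1) turns a monomial into $L^{O(n)}$ monomials on facets, with explicit binomial coefficients. So does rule (2), after expanding the monomial around $c$ and then expanding back.

We apply $\mathrm{Int}$ to one term at a time. Each level increases the absolute exponent of $t$ by $O(L)$, so these exponents stay polynomial. Thus (3) takes polynomially many steps, and (4) has polynomial branching and depth at most $n+1$. Each level therefore has $L^{O(n)}$ branches, for a total of $L^{O(n^2)}$.

*Bit lengths.* The data $v,c,b$ in Lemma 4.1 are computed directly from $q$ and $S$, so they have polynomial length. Along one branch, all exponential rates and letter parameters are integer combinations of at most $n+1$ critical or vertex values. They thus have a common denominator of polynomial length. A common bound on their magnitudes grows by a factor $O(n)$ per level.

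The Laurent coefficients used by $\mathrm{Int}$ have polynomial order. The recursion in Claim A.4 computes them in polynomial time. The coefficient of a branch is a product of polynomially many rationals of polynomial length.

Enumerating the branches after the collected expansion, and merging equal pairs, proves the first assertion. For the second, let $y$ encode all choices, including the model, and put $c_y=0$ for invalid encodings. □

*Proof of Theorem 4.4.* Part (i) follows from Proposition 4.2 and Theorem 3.3.

For (ii), encode pairs $(b,\sigma)$ injectively as nonnegative integers, and let $k_y$ encode $(b_y,\sigma_y)$. After increasing $m$ polynomially and padding with zero terms, each $k_y$ and the numerator and denominator of each $c_y$ are below $2^m$ in absolute value. By Theorem 3.3, $Z=0$ exactly when the polynomial $G(x)=\sum_yc_yx^{k_y}$ is zero.

Choose a random prime $P$ with $4m$ bits and a random $x\in\mathbb F_P$. Only $O(m2^m)$ primes divide the denominator of some $c_y$, or the numerator of one fixed nonzero coefficient of $G$. There are $\Omega(2^{4m}/m)$ primes to choose from. So, with high probability, $G$ reduces modulo $P$ and stays nonzero if it was nonzero. In the latter case, $G(x)=0$ has probability at most $2^m/P$.

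Represent each residue $c_yx^{k_y}$ by an integer in $[0,P)$, using $0$ if it is undefined. The sum of these integers is a #P function. One oracle query, reduced modulo $P$, completes the test.

For (iii), clear denominators in a nonzero closed form and enlarge its pairs to a closed set. Then $N$, $\log B$ and $\log H$ are all at most $L^{O(n^2)}$. Theorem 4.3 bounds the absolute value below by $2^{-M}$, with $M=2^{L^{O(n^2)}}$.

By Claim A.4, $O(M+C+\log H)$ Taylor terms of each $F_j$ suffice to determine the sign. The recursion and denominator bound in that claim compute these terms in time polynomial in their number. □

### A.5 Corollary 3.5

*Proof.* For (i), suppose $\mathsf{WMI}(\Delta\wedge\Phi,\mathcal W)=\alpha\,\mathsf{WMI}(\Delta,\mathcal W)$ with $\alpha$ algebraic. By Theorem 3.3 we may compare coefficients. Some coefficient of $\mathsf{WMI}(\Delta,\mathcal W)$ is nonzero, so $\alpha$ is rational.

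For (ii), order the letters so that $g_1<\dots<g_n$. Radford's theorem [25] states that the rational shuffle algebra on an ordered alphabet is a polynomial ring, freely generated by the Lyndon words. These are the nonempty words that are strictly smaller than all their proper nonempty suffixes. The algebra is graded by length.

Extend its coefficients to the ring $\mathbb Q[e^b:b\in\mathbb Q]$. By Theorem 3.3 and the shuffle formula, the map $\xi(b,\sigma)\mapsto e^{-b}\sigma$ embeds the ring of closed forms into it.

By Theorem 3.2, values in fewer than $n$ variables involve only generators of length less than $n$. The stated integral is $\xi(0,g_1\cdots g_n)$, which maps to a generator of length $n$. It therefore satisfies no nonzero polynomial over the ring generated by those values. □

### A.6 Theorems 3.6 and 4.5

Translate the mean to the origin, and use the inner product given by the inverse covariance matrix. For a rational polyhedron $F$, let $c_F$ be the point of $\operatorname{aff}F$ nearest to the origin. It is rational.

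**Claim A.7.** *Almost everywhere on $\operatorname{aff}F$, the function $\mathbf 1_F$ is a computable signed sum of indicators of sets*
$$c_F+\Big\{\sum_{i=1}^jt_iu_i:\ 1\ge t_1\ge\dots\ge t_j\ge0\Big\}+\operatorname{rec}G. \tag{6}$$
*Here $G$ is a face of $F$ of codimension $j$. The $u_i$ are nonzero rational vectors that are parallel to $F$, orthogonal to $G$, and orthogonal to one another.*

*Proof.* We use induction on $\dim F$. The case of a point is immediate.

For almost every $x\in\operatorname{aff}F$, follow the ray from $c_F$ through $x$. Then $\mathbf 1_F(x)$ equals the eventual value of $\mathbf 1_F$ along the ray, plus the number of exits beyond $x$, minus the number of entries beyond $x$. Hence, almost everywhere,
$$\mathbf 1_F=\mathbf 1_{c_F+\operatorname{rec}F}+\sum_{F'}\pm\mathbf 1_{\operatorname{conv}(c_F,F')} .$$
The sum runs over facets $F'$ whose affine hull avoids $c_F$. The sign is positive when $c_F$ is on the same side of $F'$ as $F$.

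The first term has the form (6) with $j=0$. For the others, apply the induction hypothesis to $F'$ and join each piece to $c_F$. The new edge $u_1=c_{F'}-c_F$ is nonzero and orthogonal to $F'$. So the result has the form (6), up to a null set. □

If $F$ is full-dimensional, then $c_F=0$. Put $a_i=\langle u_i,u_i\rangle/2$. By orthogonality, the Gaussian probability of the set (6) is
$$\pi^{-j/2}\sqrt{a_1\cdots a_j}\ \ \xi(0,g_{a_1}\cdots g_{a_j})\ \operatorname{ang}(G). \tag{7}$$
Here $\operatorname{ang}(G)$ is the standard Gaussian measure of $\operatorname{rec}G$ within the direction space of $G$. It is $1$ for a vertex and $0$ for any other bounded face.

*Proof of Theorem 3.6.* The stated identity implies equal probabilities, by orthogonal invariance.

Conversely, split $P$ and $P'$ into polytopes, up to null sets, and apply Claim A.7. Only pieces with $j=n$ have positive measure, and these are rational simplices. This writes $\mathbf 1_P-\mathbf 1_{P'}$ as a signed sum of indicators of simplices, each labelled by a word $g_{a_1}\cdots g_{a_n}$.

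Suppose the probabilities agree. After cancelling $\pi^{-n/2}$ in (7), Theorem 3.3 shows that each word occurs equally often with each sign. Pair the occurrences of opposite sign. Paired simplices have rational orthogonal bases $(u_i)$ and $(u_i')$ with equal corresponding lengths. The map $u_i\mapsto u_i'$ is therefore rational and orthogonal, and it carries one simplex to the other. □

*Proof of Theorem 4.5.* Let $K$ be the field generated by the real algebraic numbers and the basic constants. Its elements are quotients of linear combinations of basic constants with real algebraic coefficients. The shuffle formula and Theorem 3.3 make its arithmetic and its equality test computable.

In case (i), formula (7) expresses $\Pr(\Phi)-\tau$ as a computable polynomial over $K$, evaluated at $\pi^{-1/2}$.

In case (ii), the recession cone and the direction space of every face are defined by homogeneous conditions on the fixed linear parts. There are finitely many such pairs, and linear programming identifies the pair belonging to a face. So only finitely many angles occur. Each is a computable real, by numerical integration.

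In both cases, then, $\Pr(\Phi)-\tau=f(\eta)$. Here $\eta=(\eta_1,\dots,\eta_r)$ is a fixed tuple of computable reals, and $f\in K[X_1,\dots,X_r]$ is computable from the input.

The polynomials over $K$ that vanish at $\eta$ form an ideal that does not depend on the input. This ideal has a finite Gröbner basis, whose coefficients have finite descriptions. An algorithm containing this basis decides whether $f(\eta)=0$ by polynomial division. If $f(\eta)\ne0$, numerical refinement finds its sign. □
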